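\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\data}{\textup{data}}
\newcommand{\score}{\textup{score}}
\newcommand{\Law}{\textup{Law}}
\newcommand{\KL}[2]{\textup{KL}\big(#1 \,\big\|\, #2\big)}

\title{Nearly $d$-Linear Convergence Bounds for\\ Diffusion Models via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benton, De Bortoli, Doucet and Deligiannidis proved that a diffusion model with $L^2$-accurate scores and early stopping converges in KL divergence in a number of steps nearly linear in the dimension, under a second moment assumption alone. Their proof and the later simplifications known to us rely on stochastic calculus or on identities for the derivative of entropy in the noise level. We give a short proof that needs neither. Each exact reverse step is a Gaussian mixture, and the log-likelihood ratio of such a mixture is convex. One use of the tangent inequality bounds the error of the step, and the resulting bounds telescope. We recover the whole theorem, for the same sampler and every admissible sequence of step sizes, with explicit constants.
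\end{abstract}

\section{Introduction}

Diffusion models generate samples by undoing a Gaussian noising process in finitely many steps, each guided by an estimate of the score \citep{ho2020,song2021}. A basic question is how the number of steps must grow with the dimension $d$. \citet{benton2024} showed that $\tilde O(d\log^2(1/\delta)/\varepsilon^2)$ steps suffice to reach KL error $\varepsilon^2$ relative to the data noised for time $\delta$, with no smoothness assumption on the data.

Their argument has several layers. Girsanov's theorem, applied through an approximation by stopping times, reduces the problem to the variation of the score along the reverse SDE. It\^o's formula and the Fokker--Planck equation express this variation through the Hessian of the log-density. A differential equation from stochastic localization then controls the Hessian. Later work on related samplers is shorter, but it still uses Girsanov's theorem \citep{potaptchik2025} or replaces it by the I-MMSE theorem \citep{reeves2025}.

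We show that all of these tools can be replaced by the fact that a convex function lies above its tangent planes. This fact gives Lemma~\ref{lem:mixture}, an inequality about a single Gaussian mixture. Applying that lemma once to each step and once to the initialization proves the theorem. The argument involves no reverse SDE and no Hessian, and it looks at the noised data only at the grid times. Beyond elementary probability, the only result we quote is the chain rule for KL divergence combined with data processing, stated in \eqref{eq:chain}.

\subsection{Diffusion Models}

Let $X_0\sim p_\data$ be a random vector in $\R^d$ with $M_2:=\E\|X_0\|^2<\infty$. The noising process is the Ornstein--Uhlenbeck process $\rmd X_t=-X_t\,\rmd t+\sqrt2\,\rmd B_t$. We use it in its standard explicit form
\[
    X_t=e^{-t}V_t,\qquad V_t:=X_0+W_{r_t},\qquad r_t:=e^{2t}-1,
\]
where $W$ is a standard Brownian motion independent of $X_0$. Given $X_0$, the law of $X_t$ is $\N(e^{-t}X_0,\sigma_t^2I_d)$ with $\sigma_t^2:=1-e^{-2t}$. Note that $\sigma_t^{-2}=1+1/r_t$. For $t>0$, let $q_t$ be the density of $X_t$, and write the score, the denoiser and its risk as
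\[
    S_t:=\nabla\log q_t(X_t),\qquad m_t:=\E[X_0\mid V_t],\qquad R_t:=\E\|X_0-m_t\|^2 .
\]

We need three familiar facts about these quantities. First, differentiating the Gaussian kernel gives Tweedie's formula $S_t=-\sigma_t^{-2}\,\E[X_t-e^{-t}X_0\mid X_t]$ \citep{robbins1956}. Rewriting it, and applying Jensen's inequality to it, we get
\begin{equation}
\label{eq:tweedie}
    m_t-V_t=r_te^{-t}S_t,\qquad \E\|S_t\|^2\le d/\sigma_t^2 .
\end{equation}
Second, $m_t$ estimates $X_0$ at least as well in mean square as $0$ or $V_t$ does, so
\begin{equation}
\label{eq:risk}
    R_t\le\min\{M_2,\;d\,r_t\}.
\end{equation}
Third, for $0<a<b$ the increment $V_b-V_a$ is independent of $(X_0,V_a)$. This and Pythagoras' theorem give
\begin{equation}
\label{eq:pythagoras}
    \E[X_0\mid V_a,V_b]=m_a,\qquad \E\|m_a-m_b\|^2=R_b-R_a .
\end{equation}

To define the sampler, fix times $0=t_0<\dots<t_N=T-\delta$ with $\delta>0$, put $\gamma_k:=t_{k+1}-t_k$, and let $s_\theta(\cdot,t)$ be an estimate of $\nabla\log q_t$. The exponential integrator starts from $\hat Y_0\sim\pi_d:=\N(0,I_d)$ and iterates
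\begin{equation}
\label{eq:sampler}
    \hat Y_{t_{k+1}}=e^{\gamma_k}\hat Y_{t_k}+2(e^{\gamma_k}-1)\,s_\theta(\hat Y_{t_k},T-t_k)+\sqrt{e^{2\gamma_k}-1}\;Z_k ,
\end{equation}
with independent standard Gaussians $Z_k$. This is the exact solution over $[t_k,t_{k+1}]$ of the linear equation $\rmd\hat Y_t=\{\hat Y_t+2s_\theta(\hat Y_{t_k},T-t_k)\}\rmd t+\sqrt2\,\rmd\hat B_t$, so it is the sampler of \citet{benton2024}.\footnote{The factor $\sqrt2$ is missing from their equation (4) but is present in the proof in their Appendix F.} We write $p_{t_k}$ for the law of $\hat Y_{t_k}$ and $P_k$ for the transition kernel in \eqref{eq:sampler}.

\subsection{Gaussian Mixtures}

The following lemma compares a mixture of Gaussians with a single Gaussian. Its three terms account for the mixing, the mismatch in mean and the mismatch in variance.

\begin{lemma}
\label{lem:mixture}
Let $U=\Theta+\sqrt u\,Z$, where $u>0$, $\E\|\Theta\|^2<\infty$, and $Z\sim\N(0,I_d)$ is independent of $\Theta$. For all $c\in\R^d$ and $v\ge u$,
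\[
    \KL{\Law(U)}{\N(c,vI_d)}\le\frac{\E\big\|\E[\Theta\mid U]-\E\Theta\big\|^2}{u}+\frac{\|\E\Theta-c\|^2}{2v}+\frac d4\log^2\frac vu .
\]
\end{lemma}

\begin{proof}
Both sides are unchanged by the change of variables $y\mapsto(y-\E\Theta)/\sqrt u$, so assume $\E\Theta=0$ and $u=1$. The log-density of $\Law(U)$ with respect to $\pi_d$, and that of $\pi_d$ with respect to $\N(c,vI_d)$, are
\[
    f(y)=\log\E\,e^{\Theta\cdot y-\|\Theta\|^2/2},\qquad
    g(y)=\frac d2\log v+\frac{\|y-c\|^2}{2v}-\frac{\|y\|^2}{2}.
\]
The divergence in question is $\E f(U)+\E g(U)$. Jensen's inequality and completing the square give $-\E\|\Theta\|^2/2\le f(y)\le\|y\|^2/2$, so $f(U)$ and $f(Z)$ are integrable.

The function $f$ is convex by H\"older's inequality. The Gaussian kernel has bounded gradient, so we may differentiate under the expectation, and Bayes' rule gives $\nabla f(U)=\E[\Theta\mid U]$. The tangent inequality at $U$ reads $f(U)\le f(Z)+\nabla f(U)\cdot\Theta$, because $U-Z=\Theta$. Since $\E f(Z)\le\log\E e^{f(Z)}=0$, we obtain
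\begin{equation}
\label{eq:key}
    \E f(U)\le\E\big[\E[\Theta\mid U]\cdot\Theta\big]=\E\big\|\E[\Theta\mid U]\big\|^2 .
\end{equation}
For $g$, we use $\E U=0$, $\E\|U\|^2\ge d$ and $v\ge1$ to get
\[
    \E g(U)\le\frac{\|c\|^2}{2v}+\frac d2\Big(\log v-1+\frac1v\Big)\le\frac{\|c\|^2}{2v}+\frac d4\log^2v ,
\]
where the last step is $x-1+e^{-x}\le x^2/2$ for $x=\log v\ge0$.
\end{proof}

Convexity of the KL divergence would bound $\E f(U)$ by half the variance of $\Theta$, and such bounds are too large to sum over a fine grid. Inequality \eqref{eq:key} charges only for the part of that variance which $U$ reveals. In a diffusion model, this will be a multiple of the decrease in $R_t$ over one step.

\subsection{Related Work}

\paragraph{Convergence of diffusion models}
\citet{chen2023sampling} and \citet{chen2023improved} obtained polynomial bounds through Girsanov's theorem. Nearly linear dependence on $d$ without smoothness is due to \citet{benton2024} and, by a stochastic control argument, to \citet{conforti2025}. For the DDPM update, \citet{potaptchik2025} follow Girsanov's theorem with the orthogonality relation \eqref{eq:pythagoras}, which removes the Hessian calculation. \citet{aghapour2026} use the same martingale structure. We borrow this use of orthogonality. Our telescoping step is a condensed form of the summation by parts in \citet[Lemma 7]{benton2024} and \citet{potaptchik2025}.

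\paragraph{Discrete-time proofs}
The closest work is that of \citet{reeves2025}, whose overall plan we follow. They apply the chain rule on the grid and view each exact transition as a Gaussian mixture. They write its error in terms of a mutual information, which they bound by the I-MMSE theorem of \citet{guo2005}. That theorem identifies the derivative of mutual information in the signal-to-noise ratio, and it carries the analytic work in their proof. \citet{wainwright2026} also works with one-step KL errors, and derives bounds and schedules adapted to the data. Both papers study the Euler scheme for the localization process, whose steps differ from \eqref{eq:sampler} in mean and variance. We replace the passage through mutual information by the direct argument for \eqref{eq:key}, and the other two terms of Lemma~\ref{lem:mixture} handle the exponential integrator. Table~\ref{tab:proofs} compares the ingredients.

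\begin{table}[t]
\centering
\small
\def\arraystretch{1.2}
\begin{tabular}{|l|l|p{5.2cm}|}
\hline
Proof & Sampler & Main tools \\
\hline
\citet{benton2024} & exponential integrator & reverse SDE, Girsanov, It\^o, Fokker--Planck, stochastic localization \\
\citet{potaptchik2025} & DDPM & reverse SDE, Girsanov \\
\citet{reeves2025} & Euler for localization & chain rule, I-MMSE theorem \\
This work & exponential integrator & chain rule, tangent inequality \\
\hline
\end{tabular}
\caption{Tools used to reduce the KL error to a weighted sum of increments of the denoising risk.}
\label{tab:proofs}
\end{table}

\paragraph{Entropy inequalities}
Inequality \eqref{eq:key} is not new as a statement. It says that $\E f(U)\le\E\|\nabla f(U)\|^2$, which is a special case of the Gaussian log-Sobolev inequality \citep{gross1975} with a factor of two lost. It also follows from the I-MMSE theorem. Tangent inequalities have long been used to bound the entropy of $e^f$ for convex $f$, for instance by \citet{ledoux1997}. Our contribution is to observe that, for mixtures, comparing $U$ with $Z$ proves the inequality in a few lines, and that this is enough for the full convergence theorem. We have not seen this argument in earlier analyses of diffusion models.

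\section{Main Results}
\label{sec:results}

We make the same two assumptions as \citet{benton2024}, taking the second in the general form of their Appendix C.

\begin{assumption}
\label{ass:score}
The errors $\varepsilon_k^2:=\E\|S_{T-t_k}-s_\theta(X_{T-t_k},T-t_k)\|^2$ obey $\sum_{k=0}^{N-1}\gamma_k\varepsilon_k^2\le\varepsilon_\score^2$.
\end{assumption}

\begin{assumption}
\label{ass:moment}
The second moment $M_2=\E\|X_0\|^2$ is finite.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let $T\ge1$ and $\kappa>0$, and let the grid satisfy $\gamma_k\le\kappa\min\{1,T-t_{k+1}\}$ for $0\le k<N$. Put $L:=\log(r_T/r_\delta)$. Then $L\le3\kappa N$, and under Assumptions \ref{ass:score} and \ref{ass:moment},
\[
    \KL{q_\delta}{p_{t_N}}\le2\varepsilon_\score^2+5\kappa(dL+M_2)+2(d+M_2)e^{-2T}.
\]
In particular, if $M_2=d$ then
\begin{equation}
\label{eq:original}
    \KL{q_\delta}{p_{t_N}}\le2\varepsilon_\score^2+15\kappa^2dN+5\kappa dT+4de^{-2T}.
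\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem 1 of \citet{benton2024}, and the general bound implies their Theorem 2. We do not require $\kappa$ to be small or the grid to contain $T-1$. Their Theorem 1 is stated for data with identity covariance, which their proof uses in the form $M_2=d$. The data are thus implicitly centered, and Appendix~\ref{app:mean} shows that some such restriction on the mean is necessary.

The iteration complexity follows by spacing the grid evenly in $\log r_t$. The calculation is in Appendix~\ref{app:corollary}.

\begin{corollary}
\label{cor:complexity}
Let $M_2=d$ and $\delta,\varepsilon\in(0,1)$, and take $T=1+\frac12\log(d/\varepsilon^2)$. There is a grid with
\[
    N=O\Big(\frac{d\,(T+\log(1/\delta))^2}{\varepsilon^2}\Big)
\]
steps on which Assumption \ref{ass:score} implies $\KL{q_\delta}{p_{t_N}}\le2\varepsilon_\score^2+11\varepsilon^2$.
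\end{corollary}

\section{Proof of Theorem \ref{thm:main}}

When discussing step $k$, we abbreviate $a=T-t_{k+1}$, $b=T-t_k$ and $\gamma=\gamma_k=b-a$. The error of the step and its length on the logarithmic noise scale are
\[
    D_k:=\E\,\KL{\Law(X_a\mid X_b)}{P_k(X_b,\cdot)},\qquad
    \ell_k:=\log\frac{r_b}{r_a}=\int_a^b\frac{2}{\sigma_t^2}\,\rmd t .
\]
Thus $\sum_k\ell_k=L$ and $2\gamma\le\ell_k\le2\gamma/\sigma_a^2$. The proof has three steps.

\medskip\noindent\textbf{Step 1:} Lemma~\ref{lem:mixture} bounds $D_k$ in terms of $R_b-R_a$ (Lemma~\ref{lem:step}).

\smallskip\noindent\textbf{Step 2:} Under the step size condition, these bounds telescope (Lemma~\ref{lem:sum}).

\smallskip\noindent\textbf{Step 3:} The chain rule adds the initialization error, which Lemma~\ref{lem:mixture} also controls.

\subsection{Bounding the Error of One Step}

\begin{lemma}[One-step error]
\label{lem:step}
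For every $k$,
\[
    D_k\le(\sigma_a^{-2}-\sigma_b^{-2})(R_b-R_a)+2\gamma_k\varepsilon_k^2+\tfrac12d\,\ell_k^2 .
\]
\end{lemma}

\begin{proof}
Put $\rho=r_a/r_b$, $v=r_b-r_a=(1-\rho)r_b$ and $u=\rho v=(1-\rho)r_a$. The Gaussian vector $W_{r_a}-\rho W_{r_b}$ has covariance $uI_d$ and is uncorrelated with $W_{r_b}$. Hence we have the usual bridge representation \citep[as in][]{ho2020}
\[
    V_a=\Theta+\sqrt u\,Z,\qquad\Theta:=V_b+(1-\rho)(X_0-V_b),
\]
where $Z\sim\N(0,I_d)$ is independent of $(X_0,V_b)$. Write $s=s_\theta(X_b,b)$. Multiplication by $e^a$ preserves KL divergence, sends $X_a$ to $V_a$, and by \eqref{eq:sampler} sends $P_k(X_b,\cdot)$ to
\[
    \N(c,vI_d),\qquad c:=V_b+2(e^b-e^a)s .
\]
We apply Lemma~\ref{lem:mixture} conditionally on $V_b$ and take the expectation of each of its three terms.

\emph{Mixing.} By \eqref{eq:pythagoras}, $\E[\Theta\mid V_a,V_b]-\E[\Theta\mid V_b]=(1-\rho)(m_a-m_b)$. The first term therefore contributes
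\[
    \frac{(1-\rho)^2}{u}(R_b-R_a)=\Big(\frac1{r_a}-\frac1{r_b}\Big)(R_b-R_a)=(\sigma_a^{-2}-\sigma_b^{-2})(R_b-R_a).
\]

\emph{Mean.} By \eqref{eq:tweedie}, $\E[\Theta\mid V_b]=V_b+ve^{-b}S_b$. Since $v=(e^b-e^a)(e^b+e^a)$,
\[
    \E[\Theta\mid V_b]-c=(e^b-e^a)\big\{2(S_b-s)-(1-e^{-\gamma})S_b\big\},
    \qquad
    \frac{(e^b-e^a)^2}{2v}=\frac12\tanh\frac\gamma2\le\frac\gamma4 .
\]
The second term therefore contributes at most
\[
    2\gamma\varepsilon_k^2+\frac\gamma2(1-e^{-\gamma})^2\,\E\|S_b\|^2\le2\gamma\varepsilon_k^2+\frac{d\gamma^2}{2}\le2\gamma\varepsilon_k^2+\frac{d\,\ell_k^2}{8}.
\]
Here we used $\E\|S_b\|^2\le d/\sigma_b^2$ and $1-e^{-\gamma}\le\min\{\gamma,\sigma_b^2\}$, which holds because $\gamma\le b$.

\emph{Variance.} Since $v/u=r_b/r_a$, the third term equals $d\,\ell_k^2/4$.
\end{proof}

\subsection{Summing Over the Steps}

\begin{lemma}[Total error of the steps]
\label{lem:sum}
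In the setting of Theorem \ref{thm:main}, $L\le3\kappa N$ and
\[
    \sum_{k=0}^{N-1}D_k\le2\varepsilon_\score^2+\tfrac92\kappa(dL+M_2).
\]
\end{lemma}

\begin{proof}
The function $t\mapsto\sigma_t^2$ is increasing, concave and $2$-Lipschitz, with $\sigma_0^2=0$ and $\sigma_1^2\ge2/3$. Hence $\sigma_a^2\ge\frac23\min\{1,a\}$, and the step size condition gives $2\gamma/\sigma_a^2\le3\kappa$. It follows that
\begin{equation}
\label{eq:steps}
    \ell_k\le3\kappa,\qquad
    \sigma_a^{-2}-\sigma_b^{-2}=\frac{\sigma_b^2-\sigma_a^2}{\sigma_a^2\sigma_b^2}\le\frac{3\kappa}{\sigma_b^2}.
\end{equation}
The first inequality gives $L\le3\kappa N$. Next, $R_a\le d\,r_a$ by \eqref{eq:risk}, and $1-r_a/r_b\le\ell_k$, so
\begin{equation}
\label{eq:telescope}
    \frac{R_b-R_a}{\sigma_b^2}
    =\frac{R_b}{\sigma_b^2}-\frac{R_a}{\sigma_a^2}+\Big(\frac1{r_a}-\frac1{r_b}\Big)R_a
    \le\frac{R_b}{\sigma_b^2}-\frac{R_a}{\sigma_a^2}+d\,\ell_k .
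\end{equation}
As $R_b\ge R_a$ by \eqref{eq:pythagoras}, we may insert \eqref{eq:steps} and then \eqref{eq:telescope} into Lemma~\ref{lem:step}, obtaining
\[
    D_k\le3\kappa\Big(\frac{R_b}{\sigma_b^2}-\frac{R_a}{\sigma_a^2}\Big)+\frac92\kappa d\,\ell_k+2\gamma_k\varepsilon_k^2 .
\]
On summing over $k$, the differences telescope to at most $R_T/\sigma_T^2\le\frac32M_2$.
\end{proof}

\subsection{Completing the Proof}

For probability measures $\mu,\nu$ and Markov kernels $K,P$ on $\R^d$, the chain rule and data processing \citep[Chapter 2]{polyanskiy2025} give
\begin{equation}
\label{eq:chain}
    \KL{\mu K}{\nu P}\le\KL{\mu}{\nu}+\int\KL{K(x,\cdot)}{P(x,\cdot)}\,\mu(\rmd x).
\end{equation}
Take $\mu=q_b$, $\nu=p_{t_k}$, $K(x,\cdot)=\Law(X_a\mid X_b=x)$ and $P=P_k$. Iterating over $k$ yields
\[
    \KL{q_\delta}{p_{t_N}}\le\KL{q_T}{\pi_d}+\sum_{k=0}^{N-1}D_k .
\]
For the first term, apply Lemma~\ref{lem:mixture} with $\Theta=e^{-T}X_0$, $u=\sigma_T^2\ge2/3$, $c=0$ and $v=1$. Conditional expectation does not increase variance, so the first two terms of the lemma sum to at most $\frac32\E\|\Theta\|^2$. Also $\log\sigma_T^{-2}\le1/r_T\le\frac32e^{-2T}$. Hence
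\[
    \KL{q_T}{\pi_d}\le\tfrac32M_2e^{-2T}+\tfrac9{16}de^{-4T}\le2(d+M_2)e^{-2T}.
\]
Adding the bound of Lemma~\ref{lem:sum} proves the general inequality of Theorem~\ref{thm:main}. When $M_2=d$, inequality \eqref{eq:original} follows from $L\le3\kappa N$ and $T\ge1$. \qed

\section{Discussion}

The proof shows why the error is linear in $d$. A reverse step can be far from Gaussian only if it reveals much about $X_0$, as measured by the decrease in the denoising risk. The risk available to be removed at time $t$ is at most $d\,r_t$, the risk of returning the noisy observation itself. The other discretization terms come from comparing two Gaussians with slightly different parameters.

The tangent inequality loses a factor of two against the sharp form of \eqref{eq:key}, which affects only the universal constant. Because we work on the grid, we do not bound the divergence between continuous path measures. That bound is an intermediate step for \citet{benton2024} and is not part of their theorem. Better dependence on $\varepsilon$ is known in total variation \citep{liyan2025} and for other samplers \citep{chen2026}, and we make no claim to simplify those results.

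\begin{thebibliography}{99}

\bibitem[Aghapour et~al.(2026)]{aghapour2026}
A.~Aghapour, E.~Bayraktar and Z.~Zhang.
Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models.
arXiv:2601.21943, 2026.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis.
Nearly $d$-linear convergence bounds for diffusion models via stochastic localization.
In \emph{ICLR}, 2024. arXiv:2308.03686.

\bibitem[Chen et~al.(2026)]{chen2026}
F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin.
High-accuracy sampling for diffusion models and log-concave distributions.
arXiv:2602.01338, 2026.

\bibitem[Chen et~al.(2023a)]{chen2023improved}
H.~Chen, H.~Lee and J.~Lu.
Improved analysis of score-based generative modeling: user-friendly bounds under minimal smoothness assumptions.
In \emph{ICML}, 2023.

\bibitem[Chen et~al.(2023b)]{chen2023sampling}
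S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang.
Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions.
In \emph{ICLR}, 2023.

\bibitem[Conforti et~al.(2025)]{conforti2025}
G.~Conforti, A.~Durmus and M.~Gentiloni~Silveri.
KL convergence guarantees for score diffusion models under minimal data assumptions.
\emph{SIAM Journal on Mathematics of Data Science}, 2025.

\bibitem[Gross(1975)]{gross1975}
L.~Gross.
Logarithmic Sobolev inequalities.
\emph{American Journal of Mathematics}, 97:1061--1083, 1975.

\bibitem[Guo et~al.(2005)]{guo2005}
D.~Guo, S.~Shamai and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Transactions on Information Theory}, 51:1261--1282, 2005.

\bibitem[Ho et~al.(2020)]{ho2020}
J.~Ho, A.~Jain and P.~Abbeel.
Denoising diffusion probabilistic models.
In \emph{NeurIPS}, 2020.

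\bibitem[Ledoux(1997)]{ledoux1997}
M.~Ledoux.
On Talagrand's deviation inequalities for product measures.
\emph{ESAIM: Probability and Statistics}, 1:63--87, 1997.

\bibitem[Li and Yan(2025)]{liyan2025}
G.~Li and Y.~Yan.
$O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions.
\emph{Journal of Machine Learning Research}, 26:1--55, 2025.

\bibitem[Polyanskiy and Wu(2025)]{polyanskiy2025}
Y.~Polyanskiy and Y.~Wu.
\emph{Information Theory: From Coding to Learning}.
Cambridge University Press, 2025.

\bibitem[Potaptchik et~al.(2025)]{potaptchik2025}
P.~Potaptchik, I.~Azangulov and G.~Deligiannidis.
Linear convergence of diffusion models under the manifold hypothesis.
In \emph{COLT}, 2025. arXiv:2410.09046.

\bibitem[Reeves and Pfister(2025)]{reeves2025}
G.~Reeves and H.~D. Pfister.
Information-theoretic proofs for diffusion sampling.
arXiv:2502.02305, 2025.

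\bibitem[Robbins(1956)]{robbins1956}
H.~Robbins.
An empirical Bayes approach to statistics.
In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1956.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole.
Score-based generative modeling through stochastic differential equations.
In \emph{ICLR}, 2021.

\bibitem[Wainwright(2026)]{wainwright2026}
M.~J. Wainwright.
Denoising growth complexity: data geometry and certified schedules for diffusion sampling.
arXiv:2607.26285, 2026.

\end{thebibliography}

\appendix

\section{Proof of Corollary \ref{cor:complexity}}
\label{app:corollary}

Take $N=\lceil d(L+1)^2/\varepsilon^2\rceil$. This has the stated order, since $r_T\le e^{2T}$ and $r_\delta\ge\delta$ give $L\le2T+\log(1/\delta)$. Choose the grid with $\ell_k=L/N$ for every $k$, and set $\kappa=e^{L/N}-1$. As $L\le N$, we have $\kappa\le2L/N$.

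On each step, $2\gamma e^{2a}\le r_b-r_a=\kappa r_a$. Hence $\gamma\le\kappa\sigma_a^2/2\le\kappa\min\{1,a\}$, and Theorem~\ref{thm:main} gives
\[
    \KL{q_\delta}{p_{t_N}}\le2\varepsilon_\score^2+\frac{10\,dL(L+1)}{N}+4e^{-2}\varepsilon^2\le2\varepsilon_\score^2+11\varepsilon^2 .
\]

\section{The Role of the Mean}
\label{app:mean}

Identity covariance alone cannot imply \eqref{eq:original}, even with larger constants. Take $p_\data=\N(\mu,I_d)$ with its exact score $s_\theta(x,t)=e^{-t}\mu-x$, and let $T=N=\kappa=1$ and $\delta=1/2$. By \eqref{eq:sampler}, $p_{t_1}$ is Gaussian with mean $2(e^{1/2}-1)e^{-1}\mu$ and a covariance that does not depend on $\mu$. The target is $q_\delta=\N(e^{-1/2}\mu,I_d)$. The two means are different multiples of $\mu$, so the divergence tends to infinity with $\|\mu\|$, while the right side of \eqref{eq:original} stays fixed. The general bound in Theorem~\ref{thm:main} covers uncentered data through $M_2$.

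\end{document}
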